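\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\dx}{\mathsf{x}}
\newcommand{\dz}{\mathsf{z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Nexp}{N_{\mathrm{exp}}}
\newcommand{\Ttot}{T_{\mathrm{tot}}}
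\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Learning Arbitrary Lindbladians in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the computational cost of learning an arbitrary $n$-qubit Lindbladian of dynamical strength at most $\Lambda$. Chen and Yu showed that all of its coefficients can be estimated to error $\eps$ with $\tO(\Lambda^2/\eps^2)$ experiments and total evolution time $\tO(\Lambda/\eps^2)$. These two costs are nearly optimal, but their classical running time is $\tO(n^3\Lambda^{10}/\eps^{10})$.

We reduce the running time to $\tO(n\Lambda^2/\eps^2)$, which is nearly linear in the length of the measurement record. The total number of gates obeys the same bound, and the two experimental costs change only by polylogarithmic factors. The algorithm is nonadaptive, ancilla-free and control-free, and it applies for all $n$ and $\eps$. Its main ingredient is a measurement in which each outcome updates a single entry of a table, while every relevant entry is still estimated with polylogarithmic variance per experiment. This measurement uses logarithmically many controlled-Hadamard gates. With Clifford gates only, we obtain running time $\tO(n\Lambda^4/\eps^4)$.

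We also show that a correct answer can require $\Omega(n\Lambda^2/\eps^2)$ bits in any encoding, already for Hamiltonians. Thus one algorithm is nearly optimal in experiment count, evolution time and running time.
\end{abstract}

\tableofcontents

\section{Introduction}

To calibrate a quantum device, one has to infer both its coherent interactions and its noise from measurement data. When the dynamics is Markovian and time independent, both are described by a Lindbladian. In terms of the $n$-qubit Pauli operators $P_a$, with $P_0=I$, it has the form
\begin{equation}\label{eq:lindblad}
\cL(\rho)=-\iu\sum_{a\ne0}h_a[P_a,\rho]+\sum_{a,b\ne0}\gamma_{ab}\Big(P_a\rho P_b-\frac12\{P_bP_a,\rho\}\Big),
\end{equation}
where the $h_a$ are real and the matrix $(\gamma_{ab})$ is positive semidefinite.

Efficient algorithms for learning these coefficients were first found for local generators~\cite{ACG,LTW,MBFR} and for sparse ones~\cite{IRG,RIG,Sin,ZGb}. Chen and Yu~\cite{CY} removed all structural assumptions. Given only a bound $\Lambda$ on the strength of $\cL$, they estimate every coefficient to error $\eps$ from $\tO(\Lambda^2/\eps^2)$ experiments, which is optimal up to logarithms~\cite{ACG}. The remaining bottleneck is computation. Their experiments produce $\tO(n\Lambda^2/\eps^2)$ outcome bits, and processing these takes time $\tO(n^3\Lambda^{10}/\eps^{10})$. Halving the error multiplies the number of experiments by about four and the computation by about a thousand.
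\begin{center}
\emph{Can an arbitrary Lindbladian be learned in roughly the time it takes to read the data?}
\end{center}

A better search for the support would not be enough. There can be order $\Lambda^2/\eps^2$ coefficients above the target resolution. With the classical shadows used in~\cite{CY}, each of them is evaluated against each of the $\tO(\Lambda^2/\eps^2)$ snapshots, which takes order $\Lambda^4/\eps^4$ steps even when the support is known. We therefore change the measurement, and with it we answer the question affirmatively.

\subsection{Results}

\paragraph{Access model and resource measures.}
We use the model of~\cite{CY}. An \emph{experiment} consists of a state preparation, a single application of $e^{t\cL}$ for a chosen $t$, and a measurement. We write $\Nexp$ for the number of experiments and $\Ttot$ for the sum of their durations. All our experiments act on the $n$ system qubits only (they are \emph{ancilla-free}), and the evolution is never interrupted (they are \emph{control-free}). Each one has a unitary circuit before the evolution, a unitary circuit after it, and a final computational-basis measurement. An algorithm is \emph{nonadaptive} if its experiments are chosen before any outcome is seen.

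The \emph{running time} counts all classical work, including generating the circuits and writing the output. The \emph{dynamical strength} of $\cL$ is $\|\cL^\dagger\|_{\infty\to\infty}$, the norm of the Heisenberg-picture generator induced by the operator norm.

\begin{problem}[Lindbladian learning~\cite{CY}]\label{prob:main}
The input consists of $n$, $\Lambda$, $\eps$, $\delta$, and access to $e^{t\cL}$ for an $n$-qubit Lindbladian of dynamical strength at most $\Lambda$. With probability at least $1-\delta$, output estimates such that $|\hat h_a-h_a|\le\eps$ and $|\hat\gamma_{ab}-\gamma_{ab}|\le\eps$ for all $a,b\ne0$. Estimates that are not listed are read as zero.
\end{problem}

\paragraph{Learning arbitrary Lindbladians.}
Our main result lowers the exponent of $\Lambda/\eps$ in the running time from $10$ to $2$, and the exponent of $n$ from $3$ to $1$.

\begin{theorem}[Nearly linear time, informal version of Corollary~\ref{cor:main}]\label{thm:main}
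For all $n\ge1$ and $0<\eps\le\Lambda$, a nonadaptive, ancilla-free, control-free algorithm solves Problem~\ref{prob:main} for $\delta=0.01$ with
\[
\Nexp=\tO(\Lambda^2/\eps^2),\qquad \Ttot=\tO(\Lambda/\eps^2),\qquad \text{running time } \tO(n\Lambda^2/\eps^2).
\]
Every experiment has duration $\widetilde\Theta(1/\Lambda)$ and uses $\tO(n)$ one- and two-qubit gates. These are Clifford gates, apart from $O(\log(2\Lambda/\eps))$ controlled-Hadamard gates.
\end{theorem}

If only Clifford gates are allowed, as in~\cite{CY}, a small modification runs in time $\tO(n\Lambda^4/\eps^4)$ (Corollary~\ref{cor:clifford}).

\paragraph{Learning arbitrary channels.}
Theorem~\ref{thm:main} follows from a result on process tomography. Every channel has a unique expansion $\cE(\rho)=\sum_{a,b}\chi_{ab}P_a\rho P_b$.

\begin{theorem}[Entrywise process tomography, informal version of Theorem~\ref{thm:channel}]
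All $16^n$ entries $\chi_{ab}$ of an arbitrary $n$-qubit channel can be estimated to error $\eta$ with $\tO(1/\eta^2)$ nonadaptive ancilla-free experiments and running time $\tO(n/\eta^2)$.
\end{theorem}

\paragraph{Optimality.}
Arad, Chen, Guo, Rebentrost and Yu~\cite{ACG} proved $\Nexp=\Omega(\Lambda^2/\eps^2)$ and $\Ttot=\Omega(\Lambda/\eps^2)$ for sufficiently small $\eps/\Lambda$, even for adaptive algorithms with ancillas. We show that the extra factor $n$ in our running time is necessary too.

\begin{theorem}[Output length, informal version of Theorem~\ref{thm:lower}]
Let $\eps\le\Lambda/14$ and $n\ge8\log_2(\Lambda/\eps)$. For every encoding of the estimates, there is a Hamiltonian instance of Problem~\ref{prob:main} on which every correct output has $\Omega(n\Lambda^2/\eps^2)$ bits.
\end{theorem}

For smaller $n$, the factor $n$ is itself logarithmic, and the bound on $\Nexp$ already forces running time $\widetilde\Omega(n\Lambda^2/\eps^2)$. So for small $\eps/\Lambda$ and every $n$, all three costs in Theorem~\ref{thm:main} are optimal up to polylogarithmic factors.

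\subsection{Related work}

\paragraph{Hamiltonian and Lindbladian learning.}
The closest work is that of Chen and Yu~\cite{CY}, which to our knowledge has the best previous running time for Problem~\ref{prob:main}. We take from it the passage from finite-time $\chi$-matrices to the generator, the use of positivity to turn large coefficients into frequent Pauli errors, and the final thresholding step. We also use displacement sampling followed by a Cartesian product, which appears there and in the work of Zhou and Gong~\cite{ZGa,ZGb}.

For Hamiltonians of bounded norm, Zhou and Gong~\cite{ZGa} achieve the optimal control-free evolution time with product probes. They evaluate each shot against a list of up to order $\Lambda^4/\eps^4$ candidates, so our running time appears to be new for closed systems as well. The algorithms of~\cite{ACG,LTW,MBFR,IRG,RIG,Sin,ZGb} need locality or sparsity. Other recent work concerns constant-time responses~\cite{SZYW} and robustness to preparation and measurement errors~\cite{XLC}.

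\paragraph{Pauli error rates and selective tomography.}
Bendersky, Pastawski and Paz~\cite{BPP} estimate chosen entries of $\chi$ using mutually unbiased bases, and they detect large diagonal entries in time quadratic in the number of experiments. Flammia and O'Donnell~\cite{FO} learn the diagonal of an arbitrary channel in time $\tO(n/\eta^3)$. Sparse Walsh--Hadamard transforms were applied to sparse Pauli noise in~\cite{HYF} and to sparse Hamiltonians in~\cite{YSHY}. Table~\ref{tab:compare} lists the results that need no structural promise.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Target & Probes & $\Nexp$ & Running time & Reference\\
\midrule
Diagonal of $\chi$ & Product & $\tO(\log n/\eta^2)$ & $\tO(n/\eta^3)$ & \cite{FO}\\
All of $\chi$ & Clifford, controlled-Hadamard & $\tO(1/\eta^2)$ & $\tO(n/\eta^2)$ & This work\\
\midrule
Lindbladian & Clifford & $\tO(\Lambda^2/\eps^2)$ & $\tO(n^3\Lambda^{10}/\eps^{10})$ & \cite{CY}\\
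Lindbladian & Clifford & $\tO(\Lambda^2/\eps^2)$ & $\tO(n\Lambda^4/\eps^4)$ & This work\\
Lindbladian & Clifford, controlled-Hadamard & $\tO(\Lambda^2/\eps^2)$ & $\tO(n\Lambda^2/\eps^2)$ & This work\\
\bottomrule
\end{tabular}
\caption{Ancilla-free algorithms without locality or sparsity assumptions. The entrywise error is $\eta$ for channels and $\eps$ for Lindbladians.}
\label{tab:compare}
\end{table}

\paragraph{Other tools.}
The Fourier lemmas of Section~\ref{sec:fourier} are the pairwise-independent form of the Goldreich--Levin algorithm with a fast transform~\cite{GL,Lev}; see also~\cite{LBPR}. Hashing followed by medians is standard in sketching~\cite{CCF}. Our random Clifford circuit is a truncated variant of the sweep in~\cite{vdB}. Our measurement is a Hadamard test controlled by a system qubit. At one extreme of its parameters it is a measurement in a basis of two-term superpositions, as in~\cite{KSK}. What is new is the use of different resolutions in the two arms of the test, and the way this is combined with hashing to recover the whole matrix.

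\subsection{Technical overview}

By interpolation in $t$, it suffices to learn the $\chi$-matrix of a channel to error $\eta=\widetilde\Theta(\eps/\Lambda)$. We ignore logarithms in this overview.

\paragraph{Few pairs matter.}
The diagonal entries $\lambda_a=\chi_{aa}$ sum to one, and $|\chi_{ab}|^2\le\lambda_a\lambda_b$. Group the rows by $\lambda_a\approx2^{-k}$ and the columns by $\lambda_b\approx2^{-j}$. The resulting block has at most about $2^{k+j}$ entries, and it can contain an entry larger than $\eta$ only if $2^{k+j}\lesssim\eta^{-2}$. Our goal is to estimate one such block with $\eta^{-2}$ experiments and one table update per experiment.

\paragraph{Hashing labels.}
A Pauli operator shifts computational basis states by a string $x(a)$. After a random Clifford change of frame, the first $j$ bits of $x(b)$ behave as a hash value. A label with $\lambda_b\gg2^{-j}$ carries most of the mass of its bucket, so sampling gives a dictionary that recovers its shift from its hash value.

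\paragraph{A measurement with two scales.}
We evolve a superposition of two basis states $\ket u$ and $\ket v$. The entry $\chi_{ab}$ then contributes to the coherence between $\ket{u+x(a)}$ and $\ket{v+x(b)}$. We interfere two branches of the output. In one branch the first $i$ bits are kept and the others are Hadamard transformed. In the other branch the first $j$ bits are kept. The outcome identifies one row bucket and one column bucket, so only one table entry changes. The second moment of the resulting estimator is of order $1+2^i\mu+2^j\mu'$, where $\mu$ and $\mu'$ are the masses of the two buckets. This is bounded when $i=k$. Two scales are needed because blocks can be very unbalanced. For a Hamiltonian coefficient, the row is the identity, with $\lambda_0=\Theta(1)$, while the column can have $\lambda_b\approx\eta^2$.

\paragraph{High precision.}
An experiment reveals only $n$ bits, so the hash cannot isolate labels with $\lambda_b\ll2^{-n}$. The missing information lies in the dependence of the signal on $u$ and $v$, whose Fourier coefficients are essentially the entries we want. We choose $u$ and $v$ from random affine families and extract these coefficients with fast Walsh--Hadamard transforms. The larger of $\lambda_a$ and $\lambda_b$ is at least $\eta$, so one of the two labels can be found beforehand and only the other has to be decoded.

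\paragraph{Avoiding an ancilla.}
The two branches are distinguished by the first system qubit. As a result, we measure $\chi_{ab}$ together with one unwanted entry $\chi_{a+g,b+g}$, where $g$ is a uniformly random nonzero label. This entry is usually below $\eta$ once $4^n\gg1/\eta$. Otherwise the whole matrix has $O(\eta^{-2})$ entries, and we can afford to compute all of them.

\subsection{Discussion}

\paragraph{Logarithmic factors.}
We have favored short proofs over small overheads. At constant failure probability, our channel algorithm uses $O(\eta^{-2}\log^7(2/\eta))$ experiments. The polylogarithmic factors in our experimental costs are therefore larger than those of~\cite{CY}. As in that work, they do not depend on $n$.

\paragraph{The role of non-Clifford gates.}
Clifford circuits already achieve the optimal number of experiments up to logarithms. The controlled-Hadamard gates serve only to speed up the classical computation. We do not know whether nearly linear time is possible with Clifford circuits alone.

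\section{Background}

\subsection{Notation}

Let $d=2^n$ and $[n]=\{1,\dots,n\}$. Logarithms are in base two, and bit strings are added modulo two. For $x\in\F_2^n$, we write $x_{\le j}$ for its first $j$ bits and $x_{>j}$ for the rest. The standard basis vectors are $e_1,e_2,\dots$. The operator $\Had_j$ applies a Hadamard gate to each of the qubits $j+1,\dots,n$, so that $\Had_n=I$.

Running time is measured on a random-access machine with words of logarithmic length, where a uniform draw from a set of size $2^{O(n)}$ costs $O(n)$. The notation $\tO$ hides powers of $\log(2/\eta)$ or $\log(2\Lambda/\eps)$. In running times it also hides powers of $\log n$ and $\log\log(1/\delta)$. Throughout, $0<\eta\le1$ and $0<\delta\le1/4$. A \emph{table} is a list of index--value pairs, and absent indices have value zero.

\subsection{Pauli operators and Clifford frames}

The Hermitian Pauli operators $P_a$ are labeled by $a\in\F_2^{2n}$, so that $P_aP_b$ is a phase times $P_{a+b}$. They satisfy $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$, where $\langle\cdot,\cdot\rangle$ is the symplectic form. For a channel $\cE(\rho)=\sum_{a,b}\chi_{ab}P_a\rho P_b$, the matrix $\chi$ is the Choi state in the Bell basis, so it is positive semidefinite with unit trace. Hence the \emph{error rates} $\lambda_a=\chi_{aa}$ form a probability distribution, and
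\begin{equation}\label{eq:psd}
|\chi_{ab}|^2\le\lambda_a\lambda_b.
\end{equation}

A \emph{frame} is a Clifford circuit $C$. It determines phases $\theta_a\in\{\pm1,\pm\iu\}$ and a linear bijection $a\mapsto(x(a),z(a))\in\F_2^n\times\F_2^n$ through
\[
CP_aC^\dagger=\theta_aX^{x(a)}Z^{z(a)}.
\]
One use of $\cE$ implements the channel $\cF(\rho)=C\,\cE(C^\dagger\rho C)\,C^\dagger$. Since $CP_aC^\dagger\ket u=\theta_a(-1)^{z(a)\cdot u}\ket{u+x(a)}$, we have, for all $u,v,x,x'\in\F_2^n$,
\begin{equation}\label{eq:element}
\bra{u+x}\,\cF(\ketbra uv)\,\ket{v+x'}
=\sum_{a:\,x(a)=x}\ \sum_{b:\,x(b)=x'}\theta_a\overline{\theta_b}\,\chi_{ab}\,(-1)^{z(a)\cdot u+z(b)\cdot v}.
\end{equation}
The \emph{bucket mass} of $x$ at level $j$ is
\[
\mu_j(x)=\sum_{a:\ x(a)_{\le j}=x_{\le j}}\lambda_a.
\]

\subsection{Derivative estimation by Chebyshev interpolation}

The following facts are all that our upper bound needs to know about Lindbladians.

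\begin{fact}[{\cite[Sections 2.5, 3.1 and 3.2]{CY}}]\label{fact:cy}
Let $\cL$ be as in~\eqref{eq:lindblad}, with dynamical strength at most $\Lambda$, and let $\chi(t)$ be the $\chi$-matrix of $e^{t\cL}$.
\begin{enumerate}
\item For $a,b\ne0$, we have $h_a=\operatorname{Im}\chi'_{0a}(0)$ and $\gamma_{ab}=\chi'_{ab}(0)$.
\item The coefficients satisfy $2\sum_a|h_a|^2+\sum_{a,b}|\gamma_{ab}|^2\le\Lambda^2$.
\item Let $q\ge1$ and $t_m=\Lambda^{-1}\sin^2(m\pi/(2q))$ for $0\le m\le q$. Let $c_m$ be the derivative at zero of the Lagrange basis polynomial of the node $t_m$. Then, for $(a,b)\ne(0,0)$,
\[
\Big|\chi'_{ab}(0)-\sum_{m=1}^qc_m\chi_{ab}(t_m)\Big|\le\frac{\sqrt2\,\Lambda}{(q+1)!},
\qquad W:=\sum_{m=1}^q|c_m|=\frac{(4q^2-1)\Lambda}{3}.
\]
\end{enumerate}
\end{fact}

\subsection{Fourier sketches}\label{sec:fourier}

Let $f(v)=\sum_zf_z(-1)^{z\cdot v}$ be a complex function on $\F_2^m$. An \emph{oracle} for $f$ answers a query $v$ with a random value $F(v)$ of mean $f(v)$, using fresh randomness at every call. Its \emph{energy} is $\E|F(v)|^2$, where the expectation also runs over a uniform $v$.

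A \emph{sketch of order $s\ge0$} draws an offset $v_0\in\F_2^m$ and a matrix $B\in\F_2^{m\times s}$, uniformly and independently. It queries the points $v_w=v_0+Bw$ for $w\in\F_2^s$, and computes
\[
S(\beta)=2^{-s}\sum_{w}(-1)^{\beta\cdot w}F(v_w)\qquad(\beta\in\F_2^s)
\]
with one fast Walsh--Hadamard transform.

\begin{lemma}[Reading a coefficient]\label{lem:sketch}
If the oracle has energy at most $\sigma^2$, then for each $z$ the quantity
\[
(-1)^{z\cdot v_0}S(B^\top z)=2^{-s}\sum_w(-1)^{z\cdot v_w}F(v_w)
\]
has mean $f_z$ and variance at most $2^{-s}\sigma^2$. It can be read from the sketch in time $O(m(s+1))$.
\end{lemma}

\begin{proof}
The points $v_w$ are uniform and pairwise independent. The $2^s$ terms on the right are therefore pairwise independent, and each has mean $f_z$ and second moment at most $\sigma^2$. Reading the value requires only $B^\top z$ and $z\cdot v_0$.
\end{proof}

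\begin{lemma}[Decoding]\label{lem:decode}
Given $m$, $\sigma$ and $\eta$, let $s\ge0$ be the least integer with $2^s\ge400(m+1)\sigma^2/\eta^2$. There is an algorithm that makes $(m+1)2^s$ nonadaptive queries, runs in time $2^s\poly(m,s)$, and returns a table $\hat f$ with at most $2^s$ entries. If the energy is at most $\sigma^2$, then $\Pr[|\hat f_z-f_z|>\eta]\le0.01$ for each $z$.
\end{lemma}

\begin{proof}
Compute sketches $S_0,S_1,\dots,S_m$ with a common matrix $B$ and offsets $v_0,v_0+e_1,\dots,v_0+e_m$. For each $\beta$, define $\hat z\in\F_2^m$ by setting $\hat z_p=1$ exactly when $\operatorname{Re}\big(S_p(\beta)\overline{S_0(\beta)}\big)<0$. If $B^\top\hat z=\beta$, store the value $(-1)^{\hat z\cdot v_0}S_0(\beta)$ at index $\hat z$.

Fix $z$. Only $\beta=B^\top z$ can write to this index. By Lemma~\ref{lem:sketch}, Chebyshev's inequality and a union bound, with probability at least $0.99$ all $m+1$ sketches estimate $f_z$ to within $\eta/2$. Assume that this happens. Any value stored at $z$ is then accurate. If $|f_z|\le\eta$, storing nothing is accurate as well. If $|f_z|>\eta$, the arguments of the $m+1$ estimates are within $\pi/6$ of that of $f_z$. Hence $\operatorname{Re}\big(S_p(\beta)\overline{S_0(\beta)}\big)$ has sign $(-1)^{z_p}$, so $\hat z=z$ and a value is stored.
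\end{proof}

\subsection{From pointwise to uniform accuracy}

A random table $\hat y$ is \emph{pointwise $\eta$-accurate} for a vector $y$ if $\Pr[|\hat y_p-y_p|>\eta]\le1/4$ for each index $p$. The cost of amplifying this guarantee depends on the size of the table and not on the number of possible indices.

\begin{lemma}[Amplification]\label{lem:boost}
Let $\hat y$ be pointwise $\eta$-accurate and always have at most $M\ge1$ entries. For a suitable odd $R=O(\log(M/\delta))$, take $R$ independent copies and form the entrywise medians of their real and imaginary parts. With probability at least $1-\delta$, the resulting table has error at most $\sqrt2\,\eta$ at every index.
\end{lemma}

\begin{proof}
Call a copy \emph{wrong} at $p$ if its error there exceeds $\eta$. The median can fail at $p$ only if a majority of the copies are wrong at $p$. In that case, at least half of any $R-1$ copies are wrong at $p$. For a fixed index and a fixed set of $R-1$ copies, Hoeffding's inequality bounds the probability of this by $e^{-(R-1)/8}$.

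If some copy is wrong at $p$, then $|y_p|>\eta$ or $p$ appears in that copy. There are at most $4M/3$ indices of the first kind, because each appears in $\hat y$ with probability at least $3/4$. For the second kind, condition on one copy, and apply the bound to its at most $M$ indices and the other $R-1$ copies. The total failure probability is at most $(R+2)Me^{-(R-1)/8}$.
\end{proof}

The medians are computed by sorting the at most $RM$ stored entries by index.

\section{Locating heavy labels}\label{sec:labels}

Fix an arbitrary $n$-qubit channel $\cE$. This section uses only its error rates. We first find the labels of rate at least $\eta$, which will index the rows of our estimate. We then build dictionaries that help to identify much lighter labels.

\subsection{Large error rates}

We need displacement sampling~\cite{CY,ZGa} in the following form.

\begin{lemma}[Displacement sampling]\label{lem:displace}
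For any frame and any $0\le j\le n$, one experiment produces a sample of $(x(a)_{\le j},z(a)_{>j})$ with $a\sim\lambda$.
\end{lemma}

\begin{proof}
For $j=n$, prepare a uniformly random $\ket u$, apply $\cF$, measure, and add $u$ to the outcome. Averaging~\eqref{eq:element} over $u$, with $v=u$ and $x'=x$, leaves only the terms with $a=b$. The result therefore equals $x$ with probability $\sum_{a:x(a)=x}\lambda_a$. For general $j$, do the same in the frame $\Had_jC$, which exchanges $x(a)_{>j}$ and $z(a)_{>j}$.
\end{proof}

\begin{lemma}[Error rates]\label{lem:rates}
With $O(\eta^{-2}\log(1/(\eta\delta)))$ nonadaptive product Pauli experiments and time $\tO(n\eta^{-2}\log(1/\delta))$, one can compute a table $\hat\lambda$ with values in $[-1,1]$ such that $\max_a|\hat\lambda_a-\lambda_a|\le\eta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\eta'=\eta/2$ and use the frame $C=I$. Draw $\lceil5/\eta'\rceil$ samples of $x(a)$ and as many of $z(a)$. Their Cartesian product is a set of $O(\eta^{-2})$ candidate labels. A fixed label of rate at least $\eta'$ is missing from it with probability at most $2e^{-5}$.

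Given $p\in\F_2^{2n}$, prepare a uniformly random vector of a product eigenbasis of $P_p$, apply $\cE$, and measure $P_p$. The product of the input and output eigenvalues has mean
\[
d^{-1}\tr\big(P_p\cE(P_p)\big)=\sum_a\lambda_a(-1)^{\langle a,p\rangle}.
\]
Up to a permutation of coordinates, this is an oracle of energy one with Fourier coefficients $\lambda_a$. Build one sketch with $5/\eta'^2\le2^s<10/\eta'^2$, and read from it the coefficient of each candidate. By Lemma~\ref{lem:sketch}, the error at a fixed label exceeds $\eta'$ with probability at most $1/5+2e^{-5}<1/4$. The time used is $\tO(n\eta^{-2})$. Lemma~\ref{lem:boost} completes the proof.
\end{proof}

\subsection{A random frame}

Fix $\ell\in[n]$. For each $m\in[\ell]$, independently draw a uniform nonidentity Pauli operator $Q_m$ on qubits $m,\dots,n$. Let $C_m$ be a Clifford circuit on these qubits with $C_mQ_mC_m^\dagger=\pm Z_m$. It can be built with $O(n)$ gates: rotate every nonidentity factor to $Z$, swap one of them to position $m$, and remove the others with CNOT gates. The \emph{random frame of depth $\ell$} is $C=C_\ell\cdots C_1$. Conjugating gate by gate converts between $a$ and $(x(a),z(a))$, and computes $\theta_a$, in time $O(n\ell)$.

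\begin{lemma}[Hashing]\label{lem:frame}
In the random frame of depth $\ell$, the label $g$ with $x(g)=0$ and $z(g)=e_1$ is uniform among the nonzero labels. For every label $b$ and every $j\in[\ell]$,
\[
\E_C\big[\mu_j(x(b))-\lambda_b\big]\le2^{-j}.
\]
\end{lemma}

\begin{proof}
The circuits $C_2,\dots,C_\ell$ do not touch the first qubit, so $C^\dagger Z_1C=\pm Q_1$. This proves the first claim.

For the second, by linearity of $x(\cdot)$ it suffices to show that $\Pr[x(c)_{\le j}=0]\le2^{-j}$ for each $c\ne0$. We show by induction on $j$ that this probability equals
\[
\pi(n,j)=\frac{2^{2n-j}-1}{4^n-1}.
\]
The case $j=0$ is trivial. If $Q_1=P_c$, the event holds. If $Q_1$ anticommutes with $P_c$, it fails. For each of the remaining $2(4^{n-1}-1)$ choices, $C_1P_cC_1^\dagger$ commutes with $Z_1$ and is not the identity on qubits $2,\dots,n$, so the event has conditional probability $\pi(n-1,j-1)$. The total is $[1+2(2^{2n-j-1}-1)]/(4^n-1)=\pi(n,j)$.
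\end{proof}

\subsection{Dictionaries}

Fix the random frame and a level $j\in[\ell]$. Using Lemma~\ref{lem:displace}, draw a batch of $2^j$ samples of $x(a)$ and a batch of $2^j$ samples of $(x(a)_{\le j},z(a)_{>j})$. For each prefix $\tau\in\F_2^j$, take the earliest sample with prefix $\tau$ in each batch, and call these two samples $\dx_j(\tau)$ and $(\tau,\dz_j(\tau))$. If a batch has no such sample, use $\tau$ padded with zeros. The two arrays $\dx_j$ and $\dz_j$ form the \emph{dictionary at level $j$}.

\begin{definition}[Listed labels]
A label $b$ with $x(b)_{\le j}=\tau$ is \emph{listed at level $j$} if $x(b)=\dx_j(\tau)$ and $z(b)_{>j}=\dz_j(\tau)$.
\end{definition}

For each prefix $\tau$ there are exactly $2^j$ listed labels, one for each value of $z(b)_{\le j}$. At level $j=n$, every label is listed.

\begin{lemma}[Heavy labels are listed]\label{lem:dict}
If $2^j\lambda_b\ge2^8$, then $b$ is listed at level $j$ with probability at least $0.99$ over the frame and the samples.
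\end{lemma}

\begin{proof}
Condition on the frame and put $\mu=\mu_j(x(b))\ge\lambda_b$. Regard each sample as generated by a label drawn from $\lambda$. A batch misses the prefix of $b$ with probability at most $e^{-256}$. If it does not, the earliest sample with that prefix comes from a label other than $b$ with probability $(\mu-\lambda_b)/\mu\le(\mu-\lambda_b)/\lambda_b$. By Lemma~\ref{lem:frame}, the average of the last quantity over frames is at most $2^{-8}$. Finally, $2(2^{-8}+e^{-256})<0.01$.
\end{proof}

\section{Learning coefficients by two-scale probing}\label{sec:coeff}

Section~\ref{sec:probe} introduces the measurement, and Section~\ref{sec:block} turns it into Fourier oracles for a block of $\chi$. Section~\ref{sec:small} treats very small systems separately. Section~\ref{sec:alg} assembles the algorithm.

\subsection{The two-scale probe}\label{sec:probe}

Fix a frame, and let $g$ be the label with $x(g)=0$ and $z(g)=e_1$. The \emph{probe} with inputs $u,v\in\F_2^n$ and scales $i,j\in[n]$ is the following experiment.
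\begin{enumerate}
\item If $u=v$, set $\ket\psi=\ket u$ and $\kappa=1$. Otherwise draw a uniform $\xi\in\{\pm1,\pm\iu\}$, and set $\ket\psi=(\ket u+\xi\ket v)/\sqrt2$ and $\kappa=2\xi$. Prepare $\ket\psi$ and apply $\cF$.
\item Draw uniform $\phi\in\F_2$ and $r\in\F_2^{n-1}$. Apply $X^\phi$ to the first qubit, and then apply
\[
U=\ketbra00\otimes\Had_i+\ketbra11\otimes X^r\Had_j.
\]
Here $\Had_i$ and $\Had_j$ are viewed as operators on qubits $2,\dots,n$, which is possible since $i,j\ge1$.
\item Measure qubits $2,\dots,n$ in the computational basis, with outcome $y$. Measure the first qubit in the $X$ basis or the $Y$ basis, chosen uniformly, and write the observed eigenvector as $(\ket0+\omega\ket1)/\sqrt2$.
\end{enumerate}
To implement $U$, apply $\Had_i$, then $|i-j|$ controlled-Hadamard gates, and then at most $n-1$ CNOT gates. The rest of the probe uses $O(n)$ Clifford gates in addition to $C$ and $C^\dagger$.

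Set $\alpha=(\phi,y)$ and $\alpha'=(\phi+1,y+r)$. For $x,x'\in\F_2^n$, define the estimator
\begin{equation}\label{eq:Y}
Y_{x,x'}=2d\,\kappa\,\overline\omega\;\bra{u+x}\Had_i\ket\alpha\,\bra{\alpha'}\Had_j\ket{v+x'}.
\end{equation}
Its mean involves the \emph{aliased entries}
\begin{equation}\label{eq:alias}
\chi^\circ_{ab}=\theta_a\overline{\theta_b}\,\chi_{ab}-(-1)^{x(a)_1+x(b)_1}\,\theta_{a+g}\overline{\theta_{b+g}}\,\chi_{a+g,b+g}.
\end{equation}

\begin{lemma}[Two-scale probe]\label{lem:probe}
The estimator~\eqref{eq:Y} has the following properties.
\begin{enumerate}
\item[(a)] It vanishes unless $x_{\le i}=(u+\alpha)_{\le i}$ and $x'_{\le j}=(v+\alpha')_{\le j}$. In that case it equals $\pm2\kappa\overline\omega\,2^{(i+j)/2}$, and the sign can be computed in time $O(n)$.
\item[(b)] For fixed $u$ and $v$, its mean is
\[
T_{x,x'}(u,v):=\sum_{a:\,x(a)=x}\ \sum_{b:\,x(b)=x'}\chi^\circ_{ab}\,(-1)^{z(a)\cdot u+z(b)\cdot v}.
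\]
\item[(c)] For independent uniform $u$ and $v$,
\[
\E|Y_{x,x'}|^2\le8\big(2+2^i\mu_i(x)+2^j\mu_j(x')\big),
\qquad
\E|T_{x,x'}(u,v)|^2\le4\mu_i(x)\mu_j(x').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Support.} Part (a) follows from
\[
\bra s\Had_i\ket\alpha=2^{-(n-i)/2}(-1)^{s_{>i}\cdot\alpha_{>i}}\,\mathbf 1[s_{\le i}=\alpha_{\le i}].
\]

\emph{Mean.} Condition on step 1, and let $\rho=\cF(\ketbra\psi\psi)$. We have $\bra{0,y}UX_1^\phi=\bra\alpha\Had_i$ and $\bra{1,y}UX_1^\phi=\bra{\alpha'}\Had_j$. Each pair $(\alpha,\alpha')$ with $\alpha_1\ne\alpha'_1$ arises from exactly one triple $(\phi,r,y)$, and each choice of $(\phi,r)$ has probability $1/d$. For such a pair and each $\omega\in\{\pm1,\pm\iu\}$, the Born rule gives
\begin{equation}\label{eq:born}
\Pr[\alpha,\alpha',\omega]=\frac1{4d}\Big(\bra\alpha\Had_i\rho\Had_i\ket\alpha+\bra{\alpha'}\Had_j\rho\Had_j\ket{\alpha'}
+2\operatorname{Re}\big(\omega\bra\alpha\Had_i\rho\Had_j\ket{\alpha'}\big)\Big).
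\end{equation}
Since $\sum_\omega\overline\omega=\sum_\omega\overline\omega^2=0$, it follows that
\[
\sum_\omega\overline\omega\,\Pr[\alpha,\alpha',\omega]=d^{-1}\bra\alpha\Had_i\rho\Had_j\ket{\alpha'}.
\]
Now sum~\eqref{eq:Y} over the pairs with $\alpha_1\ne\alpha'_1$. The operators $\Had_i$ and $\Had_j$ preserve the first bit and square to the identity, so the conditional mean of $Y_{x,x'}$ is
\[
2\kappa\,\mathbf 1[(u+x)_1\ne(v+x')_1]\,\bra{u+x}\rho\ket{v+x'}.
\]
In both cases of step 1, $\E[\kappa\ketbra\psi\psi]=\ketbra uv$. Therefore
\begin{equation}\label{eq:mean}
\E\,Y_{x,x'}=\big(1-(-1)^{u_1+v_1+x_1+x'_1}\big)\,\bra{u+x}\cF(\ketbra uv)\ket{v+x'}.
\end{equation}
Insert~\eqref{eq:element}. The factor $(-1)^{u_1+v_1}$ replaces $z(a)$ and $z(b)$ by $z(a+g)$ and $z(b+g)$, and adding $g$ does not change $x(a)$ or $x(b)$. Reindexing the second term gives (b).

\emph{Second moments.} By~\eqref{eq:mean}, Parseval's identity for~\eqref{eq:element}, and~\eqref{eq:psd},
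\[
\E|T_{x,x'}(u,v)|^2\le4\sum_{a:\,x(a)=x}\ \sum_{b:\,x(b)=x'}\lambda_a\lambda_b\le4\mu_i(x)\mu_j(x').
\]
To bound $Y_{x,x'}$, fix $u$ and $v$. Let $\Pi$ project onto the strings with prefix $(u+x)_{\le i}$, and let $\Pi'$ project onto the strings with prefix $(v+x')_{\le j}$. These projectors commute with $\Had_i$ and $\Had_j$, respectively, and have ranks $d\,2^{-i}$ and $d\,2^{-j}$. The average of $\rho$ over step 1 is $\bar\rho=\frac12\cF(\ketbra uu+\ketbra vv)$. Sum~\eqref{eq:born} over $\omega$ and over the pairs allowed by (a). This gives
\[
\Pr[Y_{x,x'}\ne0\mid u,v]\le2^{-j}\tr(\Pi\bar\rho)+2^{-i}\tr(\Pi'\bar\rho).
\]
By the proof of Lemma~\ref{lem:displace}, $\E_u\tr\big(\Pi\,\cF(\ketbra uu)\big)=\mu_i(x)$. Since $v$ is independent of $u$ and $\E_u\Pi=2^{-i}I$, we also have $\E_{u,v}\tr\big(\Pi\,\cF(\ketbra vv)\big)=2^{-i}$. Hence $\E\tr(\Pi\bar\rho)=\frac12(\mu_i(x)+2^{-i})$, and in the same way $\E\tr(\Pi'\bar\rho)=\frac12(\mu_j(x')+2^{-j})$. Multiplying by $|Y_{x,x'}|^2\le16\cdot2^{i+j}$ proves (c).
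\end{proof}

\subsection{Fourier oracles for a block}\label{sec:block}

From now on, set
\begin{equation}\label{eq:params}
L=\lceil\log(2^{20}/\eta^2)\rceil,\qquad \ell=\min\{n,L\},\qquad K=400L.
\end{equation}
Fix a frame of depth $\ell$ and its dictionaries. Let $k\ge1$ and $j\in[\ell]$ satisfy $k+j\le L$, and put $i=\min\{k,n\}$. Let $\cA$ be a set of at most $2^k$ labels, all listed at level $i$. A \emph{$(k,j)$-block query} at a point $\nu\in\F_2^j$ proceeds as follows.
\begin{enumerate}
\item Extend $\nu$ to $v\in\F_2^n$ by appending uniform bits. Draw uniform $u_0\in\F_2^n$ and $B\in\F_2^{n\times(k-i)}$, and let $u_w=u_0+Bw$ for $w\in\F_2^{k-i}$.
\item For each $w$, run $2^{i+j}$ probes with inputs $u_w,v$ and scales $i,j$. For each $x$ in the array $\dx_i$ and each $x'$ in the array $\dx_j$, let $\hat T_{x,x'}(w)$ be the average of $Y_{x,x'}$ over these probes.
\item For every $a\in\cA$ and $\tau\in\F_2^j$, return
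\[
F_{a,\tau}(\nu)=(-1)^{\dz_j(\tau)\cdot v_{>j}}\;2^{i-k}\sum_w(-1)^{z(a)\cdot u_w}\,\hat T_{x(a),\dx_j(\tau)}(w).
\]
\end{enumerate}

\begin{lemma}[Block queries]\label{lem:block}
A block query uses $2^{k+j}$ experiments, which depend neither on $\cA$ nor on the dictionaries, and takes time $\tO(n2^{k+j})$. Each $F_{a,\tau}$ is an oracle for the function
\[
\nu\longmapsto\sum_b\chi^\circ_{ab}\,(-1)^{z(b)_{\le j}\cdot\nu},
\]
where $b$ ranges over the labels listed at level $j$ with prefix $\tau$. Its energy is at most $38K^2\,2^{-k-j}$, provided that
\begin{equation}\label{eq:light}
2^i\mu_i(x(a))\le K,\qquad 2^j\mu_j(\dx_j(\tau))\le K,\qquad 2^k(\lambda_a+\lambda_{a+g})\le K.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Cost.} The arrays $\dx_i$ and $\dx_j$ contain one string per prefix. By Lemma~\ref{lem:probe}(a), each probe contributes to exactly one of the $2^{k+j}$ numbers $\hat T_{x,x'}(w)$. Two lookups locate that number, and the update takes time $O(n)$. For step 3, apply a Walsh--Hadamard transform in $w$ for each pair $(x,x')$. Compute $B^\top z(a)$ and $z(a)\cdot u_0$ once for each $a$, and $\dz_j(\tau)\cdot v_{>j}$ once for each $\tau$. Each of the at most $2^{k+j}$ answers is then one lookup and a sign.

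\emph{Mean.} Put $x=x(a)$ and $x'=\dx_j(\tau)$, and condition on $v$. Averaging $Y_{x,x'}$ over $2^{i+j}$ probes gives an oracle for $u\mapsto T_{x,x'}(u,v)$. Call its energy $\sigma_v^2$. By Lemma~\ref{lem:probe}(b), its Fourier coefficient at $z(a)$ is
\[
G(v)=\sum_{b:\,x(b)=x'}\chi^\circ_{ab}\,(-1)^{z(b)\cdot v}.
\]
Step 3 reads this coefficient from a sketch of order $k-i$. Lemma~\ref{lem:sketch} gives
\begin{equation}\label{eq:cond}
\E[F_{a,\tau}\mid v]=(-1)^{\dz_j(\tau)\cdot v_{>j}}G(v),
\qquad
\E\big[|F_{a,\tau}|^2\mid v\big]\le|G(v)|^2+2^{i-k}\sigma_v^2.
\end{equation}
Averaging the first identity over $v_{>j}$ keeps exactly the terms with $z(b)_{>j}=\dz_j(\tau)$, as claimed.

\emph{Energy.} If $\nu$ is uniform, then so is $v$. By Lemma~\ref{lem:probe}(c) and~\eqref{eq:light},
\[
\E_v\sigma_v^2\le\E|T_{x,x'}(u,v)|^2+2^{-i-j}\,\E|Y_{x,x'}|^2\le(4K^2+32K)\,2^{-i-j}\le36K^2\,2^{-i-j}.
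\]
By Parseval's identity, \eqref{eq:alias} and~\eqref{eq:psd},
\[
\E_v|G(v)|^2\le2\sum_{b:\,x(b)=x'}(\lambda_a\lambda_b+\lambda_{a+g}\lambda_{b+g})
\le2(\lambda_a+\lambda_{a+g})\,\mu_j(x')\le2K^2\,2^{-k-j}.
\]
Substituting both bounds into~\eqref{eq:cond} completes the proof.
\end{proof}

A block query costs $2^{k+j}$ experiments, and its energy is about $2^{-k-j}$. The two factors cancel when we apply Lemma~\ref{lem:decode}, so every block will cost $\tO(\eta^{-2})$ experiments.

\subsection{Small systems}\label{sec:small}

The second term of~\eqref{eq:alias} need not be small when there are few labels. In that case we use linear inversion with mutually unbiased bases, in the spirit of~\cite{BPP}.

\begin{lemma}[Small systems]\label{lem:small}
If $d^2-1<100/\eta$, then a pointwise $\eta$-accurate table for $\chi$, with $O(\eta^{-2})$ entries, can be computed from $O(\eta^{-2})$ nonadaptive Clifford experiments in time $\tO(\eta^{-2})$.
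\end{lemma}

\begin{proof}
Here $d^4=O(\eta^{-2})$ and $n=O(\log(2/\eta))$. The space $\F_2^{2n}$ is the union of $d+1$ subspaces $V_0,\dots,V_d$ of size $d$, each labeling commuting Pauli operators, and any two meeting only in zero~\cite{BBRV}. Explicitly, take $\{(0,z)\}_z$ and the subspaces $\{(x,A_cx)\}_x$ for $c\in\F_d$, where $A_c$ is the symmetric matrix of the trace form $(s,t)\mapsto\operatorname{Tr}_{\F_d/\F_2}(cst)$. Each joint eigenbasis is prepared by $O(n^2)$ Clifford gates, and all these circuits can be found in time $d\poly(n)$.

Let $m=\lceil12/(d\eta)^2\rceil$. For each ordered pair $(r,r')$, run a batch of experiments that prepare a uniform vector of the eigenbasis of $V_r$, apply $\cE$, and measure in the eigenbasis of $V_{r'}$. The batch has size $m$ if $r\ne r'$ and size $dm$ if $r=r'$. The total is $2d(d+1)m\le3d^2m=O(\eta^{-2})$.

Assign each label to one subspace containing it. If $p$ and $p'$ are assigned to $V_r$ and $V_{r'}$, estimate $R_{p',p}=d^{-1}\tr(P_{p'}\cE(P_p))$ from batch $(r,r')$, by averaging the input eigenvalue of $P_p$ times the output eigenvalue of $P_{p'}$. This estimate is unbiased. Write $P_bP_pP_a=\vartheta_{abp}P_{p+a+b}$. The identity $\sum_pP_pAP_p=d\tr(A)I$ gives
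\begin{equation}\label{eq:invert}
\chi_{ab}=d^{-3}\sum_p\tr\big(P_bP_pP_a\,\cE(P_p)\big)=d^{-2}\sum_p\vartheta_{abp}\,R_{p+a+b,\,p}.
\end{equation}
Define $\hat\chi_{ab}$ by inserting the estimates on the right. A batch with $r\ne r'$ serves at most one term of this sum, since $V_r\cap V_{r'}=\{0\}$. A batch with $r=r'$ serves at most $d$ terms. So each experiment contributes at most $1/(d^2m)$ in modulus, and the variance of $\hat\chi_{ab}$ is at most $3/(d^2m)\le\eta^2/4$. Chebyshev's inequality gives pointwise accuracy.

Up to known signs, the estimates from one batch are the Walsh--Hadamard transform of its $d\times d$ histogram. The linear map~\eqref{eq:invert} is the $n$th tensor power of a fixed $16\times16$ matrix, and can be applied one factor at a time. The total time is $(d^4+\eta^{-2})\poly(n)=\tO(\eta^{-2})$.
\end{proof}

\subsection{The algorithm and guarantee}\label{sec:alg}

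Algorithm~\ref{alg:main} handles all remaining system sizes. We do not know the rate of a column label $b$, and an estimate made at too high a level may have large variance. The algorithm therefore keeps only the estimate from the lowest level at which $b$ is listed.

\begin{algorithm}[ht]
\caption{Pointwise estimation of $\chi$ when $d^2-1\ge100/\eta$}\label{alg:main}
\begin{algorithmic}[1]
\Require Access to an $n$-qubit channel $\cE$; accuracy $\eta$; parameters $L,\ell,K$ from~\eqref{eq:params}.
\Ensure A table $\hat\chi$, initially empty.
\State Compute $\hat\lambda$ by Lemma~\ref{lem:rates}, with accuracy $\eta/4$ and failure probability $0.01$.\label{line:rates}
\State Let $\cR=\{a:\hat\lambda_a\ge3\eta/4\}$. For $a\in\cR$, let $k(a)$ be the integer with $2^9\le2^{k(a)}\hat\lambda_a<2^{10}$.
\State Draw the random frame of depth $\ell$ and build the dictionaries at levels $1,\dots,\ell$.
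\For{all $k\ge1$ and $j\in[\ell]$ with $k+j\le L$}
\State Let $\cA$ be the set of $a\in\cR$ with $k(a)=k$ that are listed at level $\min\{k,n\}$.
\State If $|\cA|>2^k$, replace $\cA$ by the empty set.\label{line:cap}
\State Run Lemma~\ref{lem:decode} with $m=j$, $\sigma^2=38K^2\,2^{-k-j}$ and accuracy $\eta$ on all oracles $F_{a,\tau}$. Use the same query points for all of them, and answer each query by one $(k,j)$-block query.
\For{each entry returned for $F_{a,\tau}$, with index $\zeta\in\F_2^j$ and value $c$}
\State Let $b$ be the label with $x(b)=\dx_j(\tau)$ and $z(b)=(\zeta,\dz_j(\tau))$.
\State If $b$ is listed at no level below $j$, set $\hat\chi_{ab}\gets\overline{\theta_a}\theta_b\,c$.
\EndFor
\EndFor
\State For each stored pair $(a,b)$ with $b\notin\cR$, set $\hat\chi_{ba}\gets\overline{\hat\chi_{ab}}$.\label{line:mirror}
\State \Return $\hat\chi$.
\end{algorithmic}
\end{algorithm}

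\begin{theorem}[Entrywise process tomography]\label{thm:channel}
For every $n$-qubit channel, a nonadaptive ancilla-free algorithm returns a table with $\max_{a,b}|\hat\chi_{ab}-\chi_{ab}|\le3\eta$ with probability at least $1-\delta$. It uses $\tO(\eta^{-2}\log(1/\delta))$ experiments and time $\tO(n\eta^{-2}\log(1/\delta))$. Each experiment applies the channel once and uses $O(n\log(2/\eta))$ Clifford gates and $O(\log(2/\eta))$ controlled-Hadamard gates.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:boost} and $2\sqrt2<3$, it suffices to produce a pointwise $2\eta$-accurate table with $\tO(\eta^{-2})$ entries, using $\tO(\eta^{-2})$ experiments and time $\tO(n\eta^{-2})$. Lemma~\ref{lem:small} does this when $d^2-1<100/\eta$. We show that Algorithm~\ref{alg:main} does it otherwise.

\emph{Step 1. Reduction to heavy rows.}
Condition on an accurate output of line~\ref{line:rates}, which occurs with probability at least $0.99$. Every $a\notin\cR$ then has $\lambda_a<\eta$. Every $a\in\cR$ has $|\lambda_a-\hat\lambda_a|\le\hat\lambda_a/3$, and hence
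\begin{equation}\label{eq:row}
\lambda_a\ge\eta/2,\qquad 2^8\le2^{k(a)}\lambda_a\le2^{11}.
\end{equation}
In particular, $1\le k(a)\le L$, and line~\ref{line:cap} never changes $\cA$.

Fix a pair $(a,b)$. If neither label is in $\cR$, then $\hat\chi_{ab}=0$, and $|\chi_{ab}|<\eta$ by~\eqref{eq:psd}. If only $b$ is in $\cR$, then by line~\ref{line:mirror} and Hermiticity the error equals the error at $(b,a)$. So we may assume that $a\in\cR$. Put $k=k(a)$ and $i=\min\{k,n\}$.

Let $j_b$ be the least $j\in[n]$ with $2^j\lambda_b\ge2^8$, and let $j_b=n$ if there is none. In both cases $2^{j_b}\lambda_b<2^9$. Together with~\eqref{eq:psd} and~\eqref{eq:row}, this shows that
\begin{equation}\label{eq:range}
|\chi_{ab}|>\eta\quad\Longrightarrow\quad 2^{k+j_b}<2^{20}/\eta^2\quad\Longrightarrow\quad k+j_b\le L\ \text{ and }\ j_b\le\ell.
\end{equation}

\emph{Step 2. A good frame.}
Consider the following three events.
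\begin{enumerate}
\item[(E1)] $\lambda_{a+g}\le\eta$ and $\lambda_{b+g}\le\eta$.
\item[(E2)] The label $a$ is listed at level $i$. If $j_b\le\ell$, the label $b$ is listed at level $j_b$.
\item[(E3)] $\mu_m(x(c))\le\lambda_c+100L\,2^{-m}$ for all $c\in\{a,b\}$ and $m\in[\ell]$.
\end{enumerate}
Each fails with probability at most $0.02$. For (E1), Lemma~\ref{lem:frame} shows that $\lambda_{a+g}$ and $\lambda_{b+g}$ have mean at most $1/(d^2-1)\le\eta/100$, and Markov's inequality applies. For (E2), use Lemma~\ref{lem:dict} and the fact that every label is listed at level $n$. For (E3), use Lemma~\ref{lem:frame}, Markov's inequality and a union bound over at most $2L$ cases.

Condition on a frame and dictionaries for which all three events hold. Since $L\ge20$, we have $2^{11}+100L\le K$ and $3\cdot2^{11}\le K$. Also $\lambda_{a+g}\le\eta\le2\lambda_a$. It follows that
\begin{equation}\label{eq:good}
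\begin{gathered}
2^m\mu_m(x(a))\le K\quad(1\le m\le i),\qquad
2^m\mu_m(x(b))\le K\quad(1\le m\le\min\{j_b,\ell\}),\\
2^k(\lambda_a+\lambda_{a+g})\le K.
\end{gathered}
\end{equation}

\emph{Step 3. Accuracy.}
Let $j$ be the lowest level in $[\ell]$ at which $b$ is listed. If $j$ exists, then $j\le j_b$: this follows from (E2) when $j_b\le\ell$, and is trivial otherwise.

Suppose first that $j$ does not exist or that $k+j>L$. Then $\hat\chi_{ab}=0$, and (E2) and~\eqref{eq:range} imply $|\chi_{ab}|\le\eta$.

Otherwise, only iteration $(k,j)$ can write to $\hat\chi_{ab}$, and $a\in\cA$ in that iteration. Let $\tau=x(b)_{\le j}$, so that $\dx_j(\tau)=x(b)$. The bounds~\eqref{eq:good} imply~\eqref{eq:light}. By Lemma~\ref{lem:block}, the oracle $F_{a,\tau}$ has energy at most $\sigma^2$, and its Fourier coefficient at $z(b)_{\le j}$ is $\chi^\circ_{ab}$. Lemma~\ref{lem:decode} estimates this coefficient to within $\eta$ with probability at least $0.99$. By~\eqref{eq:alias}, \eqref{eq:psd} and (E1),
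\[
\big|\overline{\theta_a}\theta_b\,\chi^\circ_{ab}-\chi_{ab}\big|=|\chi_{a+g,b+g}|\le\eta.
\]
Hence $|\hat\chi_{ab}-\chi_{ab}|\le2\eta$. The total failure probability is at most $0.01+0.06+0.01<1/4$.

\emph{Step 4. Cost.}
In iteration $(k,j)$, the order $s$ in Lemma~\ref{lem:decode} satisfies
\[
2^{s+k+j}=O\big(2^L+LK^2\eta^{-2}\big)=O(L^3\eta^{-2}).
\]
By Lemma~\ref{lem:block}, the $(j+1)2^s$ block queries use $O(L^4\eta^{-2})$ experiments and time $\tO(n\eta^{-2})$. There are at most $2^{k+j}$ oracles, and decoding one takes time $2^s\poly(L)$. Together they return at most $2^{s+k+j}$ entries. Recovering the label and phases of an entry and checking the lower levels takes time $O(nL)$.

There are at most $L^2$ iterations. The dictionaries use $O(2^L)=O(\eta^{-2})$ experiments, and line~\ref{line:rates} is covered by Lemma~\ref{lem:rates}. Each circuit has $O(nL)$ gates, at most $L$ of which are controlled-Hadamard gates. No circuit depends on a measurement outcome. All intermediate values are Gaussian integers with $O(L)$ bits, up to known scale factors, so the arithmetic is exact. The final rounding is absorbed by the gap between $2\sqrt2\,\eta$ and $3\eta$.
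\end{proof}

We now apply the theorem at the interpolation nodes.

\begin{corollary}[Learning arbitrary Lindbladians in nearly linear time]\label{cor:main}
For all $n\ge1$ and $0<\eps\le\Lambda$, a nonadaptive, ancilla-free, control-free algorithm solves Problem~\ref{prob:main} with
\[
\Nexp=\tO\Big(\frac{\Lambda^2}{\eps^2}\log\frac1\delta\Big),\qquad
\Ttot=\tO\Big(\frac{\Lambda}{\eps^2}\log\frac1\delta\Big).
\]
Its running time and its total gate count are $\tO(n\Lambda^2\eps^{-2}\log(1/\delta))$. Each experiment has duration $\widetilde\Theta(1/\Lambda)$ and contains $O(\log(2\Lambda/\eps))$ non-Clifford gates. When the algorithm succeeds, it lists at most $9\Lambda^2/\eps^2$ coefficients.
\end{corollary}

\begin{proof}
Use Fact~\ref{fact:cy} with the least $q$ such that $(q+1)!\ge12\Lambda/\eps$, so that $q=O(\log(2\Lambda/\eps))$. For each $m\in[q]$, apply Theorem~\ref{thm:channel} to $e^{t_m\cL}$ with $\eta=\eps/(18W)$ and failure probability $\delta/q$. Merge the resulting tables into $\sum_mc_m\hat\chi(t_m)$. With probability at least $1-\delta$, every entry other than $(0,0)$ differs from the corresponding entry of $\chi'(0)$ by at most
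\[
\frac{\sqrt2\,\eps}{12}+\frac\eps6<0.3\,\eps.
\]
Computing in units of $\Lambda$ with $O(\log(2\Lambda/\eps))$ bits of precision keeps this error below $\eps/3$. Part 1 of Fact~\ref{fact:cy} then gives every $h_a$ and $\gamma_{ab}$ to within $\eps/3$.

As in~\cite{CY}, discard the estimates of modulus below $2\eps/3$. A discarded coefficient has modulus at most $\eps$. A retained one has modulus at least $\eps/3$, so part 2 of Fact~\ref{fact:cy} bounds the number retained by $9\Lambda^2/\eps^2$. The resource bounds follow from $1/\eta=O(q^2\Lambda/\eps)$ and $1/(q^2\Lambda)\le t_m\le1/\Lambda$.
\end{proof}

\begin{corollary}[Clifford circuits]\label{cor:clifford}
Corollary~\ref{cor:main} also holds with Clifford gates only, with the running time replaced by $\tO(n\Lambda^4\eps^{-4}\log(1/\delta))$.
\end{corollary}

\begin{proof}
In step 2 of a block query, run the probes with both scales equal to $m=\min\{i,j\}$, and keep the number of probes and the arrays $\dx_i,\dx_j$ as before. No controlled-Hadamard gates remain. The mean in Lemma~\ref{lem:probe}(b) does not depend on the scales. In Step 3 of the proof of Theorem~\ref{thm:channel}, the bound $\E|Y_{x,x'}|^2\le32K$ still holds, because~\eqref{eq:good} covers level $m$ for both labels. The accuracy analysis is therefore unchanged. Each probe now updates $2^{i+j-2m}\le2^L$ table entries, so the running time grows by a factor $O(\eta^{-2})$.
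\end{proof}

\section{A lower bound on running time}\label{sec:lower}

We construct Hamiltonians with order $\Lambda^2/\eps^2$ visible terms, each of whose labels carries $\Omega(n)$ free bits. The point to check is that so many terms are compatible with the strength bound. An \emph{encoding} is any map from bit strings to families of estimates; it may depend on $n$, $\Lambda$ and $\eps$.

\begin{theorem}[Output length]\label{thm:lower}
Let $0<\eps\le\Lambda/14$ and $n\ge8\log(\Lambda/\eps)$. For every encoding, there is a generator $\cL=-\iu[H,\cdot\,]$ of dynamical strength at most $\Lambda$ such that every string encoding $\eps$-accurate estimates has length $\Omega(n\Lambda^2/\eps^2)$. Consequently, every algorithm for Problem~\ref{prob:main} has worst-case running time $\widetilde\Omega(n\Lambda^2/\eps^2)$, whatever quantum resources it uses.
\end{theorem}

\begin{proof}
Set
\[
m=\lfloor n/2\rfloor,\qquad M=\Big\lfloor\frac{\Lambda^2}{180\,\eps^2}\Big\rfloor,\qquad J=\min\{m,M\},\qquad r=\lfloor M/J\rfloor.
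\]
The hypotheses give $m\ge15$, $M\ge1$, $M/2\le rJ\le M$ and $r\le M\le2^{m/2}$.

\emph{The family.}
On the first $m$ qubits, the operators $\Gamma_j=Z_1\cdots Z_{j-1}X_j$ for $j\in[J]$ pairwise anticommute. Given sets $S_1,\dots,S_J\subseteq\F_2^m$ of size $r$ and signs $s_{j,z}=\pm1$, let
\[
H=3\eps\sum_{j=1}^J\Gamma_j\otimes\sum_{z\in S_j}s_{j,z}Z^z,
\]
where $Z^z$ acts on the next $m$ qubits. Write $f_j(y)=\sum_{z\in S_j}s_{j,z}(-1)^{z\cdot y}$. The second tensor factors commute, so the cross terms in $H^2$ cancel, and
\[
\|H\|_\infty^2=9\eps^2\max_{y\in\F_2^m}\sum_jf_j(y)^2.
\]

\emph{Strength.}
We claim that for every choice of the sets, some signs make this maximum at most $5M$. If $J=M$, then $r=1$ and any signs work. Otherwise $J=m$, and we choose the signs independently and uniformly. For a standard Gaussian variable $G$,
\[
\E\,e^{f_j(y)^2/(4r)}=\E\,e^{Gf_j(y)/\sqrt{2r}}\le\E\,e^{G^2/4}=\sqrt2.
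\]
For fixed $y$, the values $f_j(y)$ are independent. Markov's inequality and a union bound over $y$ give
\[
\Pr\Big[\max_y\sum_jf_j(y)^2\ge5rm\Big]\le\big(2^{3/2}e^{-5/4}\big)^m<1.
\]
Since $rm\le M$, the claim follows. Fix such signs for each choice of the sets. The dynamical strength is then at most $2\|H\|_\infty\le\sqrt{180\,\eps^2M}\le\Lambda$.

\emph{Counting.}
The number of choices of $(S_1,\dots,S_J)$ is
\[
\binom{2^m}{r}^J\ge(2^m/r)^{rJ}\ge2^{mM/4}.
\]
Two different choices give Hamiltonians that differ by $3\eps$ in some coefficient, so no string is correct for both. There are fewer than $2^{mM/4}$ strings of length at most $mM/4-1$. Hence, for some member of the family, every correct string is longer than $mM/4-1=\Omega(n\Lambda^2/\eps^2)$.
\end{proof}

\end{document}
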